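# Bell inequalities decide whether specific heat generically diverges in pairwise models of populations with finitely many cell types

Claude

*Autonomous unpublished manuscript*

## Abstract

The specific heat of a neural population is usually computed from a maximum entropy model fitted to its activity. In homogeneous populations, correlations and random subsampling typically make it diverge with population size, with one curious exception: under the pairwise model it stays bounded. Is this an accident of homogeneity, or an instance of a general rule?

Here we answer this question for exact fits to populations with finitely many cell types, in which neurons spike independently given shared, non-degenerate firing probabilities. If a normalised matrix of first and second moments satisfies all Bell inequalities, i.e. lies in the cut polytope, the specific heat of the pairwise fit at unit temperature is bounded. If any inequality fails, it grows linearly for all type proportions outside a closed null set. An analogous dichotomy holds for fits of every higher order. For the K-pairwise fit, growth is linear whenever the firing probabilities have non-singular covariance and the limiting spike-count distribution has infinite support.

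## 1 Introduction

A specific heat that grows with population size and peaks near unit temperature has been read as evidence that retinal populations are critical [2, 3]. Nonnenmacher et al. [1] argued that both signatures follow from randomly subsampling a correlated population. Their analytical results concern *flat* models, in which all neurons are interchangeable. For heterogeneous populations they relied on simulations.

Their analysis has an exception. The flat pairwise model has non-vanishing correlations, and yet its specific heat does not diverge [1, 5]. It switches between two firing probabilities, $p$ and $1-p$, which have the same entropy. Divergence in the underlying population, which latent variables readily produce [6, 7], therefore need not survive the fit. Nor is it enough that the fit lies at a first-order transition, as recent mean-field fits do [8, 9], because the coexisting phases may have equal entropy.

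Which populations share this exception? We classify them, up to a null set of type proportions, when there are finitely many cell types whose firing probabilities lie strictly between 0 and 1 and are not identically $1/2$. The exception extends to an open set of firing rates and correlations, and Bell inequalities describe its boundary. We also treat higher-order fits and the K-pairwise model [4] used in [1, 3].

The main difficulty is to exclude cancellations between the entropies of different cell types in phases that are known only implicitly. We do this with a transcendence argument.

## 2 Results

### 2.1 The specific heat of a fit is either bounded or generically linear

A *population* consists of $L$ cell types and a random vector $s\in(-1,1)^L$, no coordinate of which is almost surely zero. Given $s$, neurons spike independently, and those of type $a$ do so with probability $(1+s_a)/2$. The law of $s$ is otherwise arbitrary. The case $L=1$ is a flat population.

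A random subsample of size $n$ is obtained by drawing types independently with proportions $w$ in the open simplex $\Delta$. The type counts then satisfy $n_a/n\to w_a$ almost surely, and our results hold for every sequence of subsamples with this property. For a model $Q_n$ of the subsample, the specific heat is

$$c_n(T)=\frac1n\operatorname{Var}_{Q_{n,T}}[\log Q_{n,T}],\qquad Q_{n,T}\propto Q_n^{1/T}.$$

We say that it *diverges linearly* if $0<\liminf c_n(1)/n\le\limsup c_n(1)/n<\infty$.

The *order-$k$ fit* is the maximum entropy model that matches all joint moments of at most $k$ neurons (Methods 3.1). Let $\mathcal F_k$ be the set of laws on $[-1,1]^L$ that have the same moments as $s$ up to total degree $k$. We call the law of a random vector $y$ a *sign law* if each $|y_a|$ is almost surely constant.

**Theorem 1.** *Fix a population and $k\ge2$, and consider the order-$k$ fit.*

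*(a) If $\mathcal F_k$ contains a sign law, then $c_n(1)$ is bounded for every $w\in\Delta$.*

*(b) Otherwise the specific heat diverges linearly for every $w\in\Delta\setminus\mathcal E$. The set $\mathcal E$ is relatively closed and is a finite union of analytic submanifolds of dimension less than $L-1$.*

The proof is in Sections S1–S4. In case (b), the phases of the fit must differ in the entropy of some cell type. These differences could still cancel in the sum over types, and since the phases move with $w$, they could conceivably cancel on an open set of proportions. The theorem says that they never do.

For $k\ge4$, the moments determine $\operatorname{Var}(s_a^2)$. Case (a) then occurs only when $s$ itself has a sign law. The true distribution of the subsample has linear divergence for almost every $w$ precisely when $s$ does not have a sign law (Section S1). Thus, for almost every $w$, fits of order at least four neither create nor conceal linear divergence.

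### 2.2 For pairwise models, Bell inequalities separate the two cases

Put $s_0=1$ and $v_a=(\mathbb E s_a^2)^{1/2}$, and define

$$R_{ab}=\frac{\mathbb E[s_as_b]}{v_av_b},\qquad 0\le a,b\le L .$$

This matrix is observable. If spikes and silences are coded as $\pm1$, then $\mathbb E s_a$ is the mean of a neuron of type $a$, and $\mathbb E[s_as_b]$ is the mean product of two distinct neurons of types $a$ and $b$.

The *cut polytope* is the convex hull of the matrices $\epsilon\epsilon^\top$ with $\epsilon\in\{\pm1\}^{L+1}$. Its defining inequalities are known as Bell inequalities. The simplest are

$$1+\epsilon_a\epsilon_bR_{ab}+\epsilon_b\epsilon_cR_{bc}+\epsilon_a\epsilon_cR_{ac}\ge0\qquad\text{for all signs }\epsilon_a,\epsilon_b,\epsilon_c,$$

and these suffice for $L\le3$ [10]. The raw moments of the neurons always satisfy such inequalities, but division by $v_a<1$ can break them.

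**Corollary 2.** *If $R$ lies in the cut polytope, the pairwise fit has bounded $c_n(1)$ for every $w$. Otherwise its specific heat diverges linearly for all $w$ outside a closed null set.*

*Proof.* A sign law in $\mathcal F_2$ must have the form $y_a=v_a\epsilon_a$ for random signs $\epsilon_a$. With $\epsilon_0=1$, the moment conditions read $\mathbb E[\epsilon\epsilon^\top]=R$. Fixing $\epsilon_0=1$ is no restriction, because $\epsilon$ and $-\epsilon$ give the same matrix. Now apply Theorem 1. ∎

Every $2\times2$ correlation matrix lies in the cut polytope. This explains the flat exception: with one cell type there is no inequality to violate.

### 2.3 Two cell types produce a sharp threshold in correlation strength

Let $L=2$, $m_a=\mathbb E s_a$ and $C=\operatorname{Cov}(s_1,s_2)$. The moments determine the probabilities of the four sign patterns. These are non-negative exactly when

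$$(v_1+\epsilon_1m_1)(v_2+\epsilon_2m_2)+\epsilon_1\epsilon_2C\ \ge\ 0\qquad\text{for all }\epsilon_1,\epsilon_2\in\{\pm1\}. \tag{1}$$

If (1) holds, the pairwise fit has bounded $c_n(1)$. If it fails, the specific heat diverges linearly for all but finitely many proportions.

For example, take the spike probability $0.03$ and correlation coefficient $0.073$ of the beta-binomial population in [1]. Add a second type with spike probability $0.01$ and the same within-type correlation. Then (1) holds when the correlation coefficient between types lies between approximately $-0.0001$ and $0.041$, and fails outside this interval.

There is also a simple obstruction for any $L$. Suppose that two non-constant coordinates $s_a,s_b$ are affinely related but not proportional. This happens when a shared gain multiplies two different firing probabilities. Every law in $\mathcal F_2$ inherits the affine relation. A sign law would therefore have $\epsilon_a=\pm\epsilon_b$, giving $|R_{ab}|=1$ and hence proportionality. Such populations are always in case (b).

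The exceptional set cannot be omitted. Section S4.3 gives a population in case (b) with $c_n(1)=o(n)$ at $w=(1/2,1/2)$.

### 2.4 A rich spike-count distribution makes the K-pairwise model diverge

The K-pairwise fit also matches the distribution of the population spike count $K$. In a large subsample, the law of $2K/n-1$ converges to that of $w\cdot s$.

**Theorem 3.** *For each $L$ there is a finite number $B(L)$ with the following property. If $\operatorname{Cov}(s)$ is non-singular and $w\cdot s$ is not concentrated on $B(L)$ or fewer values, the specific heat of the K-pairwise fit diverges linearly.*

The proof is in Section S5. No further proportions are excluded. Given non-singular covariance, a limiting spike-count density is therefore sufficient, just as in the flat analysis of [1].

If $s$ has a joint density and $R$ lies in the cut polytope, Corollary 2 and Theorem 3 apply together. For every $w$, the same population then has bounded $c_n(1)$ under the pairwise model and linear divergence under the K-pairwise model.

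### 2.5 Linear divergence forces a peak near unit temperature

**Proposition 4.** *For any distribution on $n$ binary neurons with $c(1)>0$, the function $c$ has a local maximum $T^*$ such that*

$$c(T^*)\ge c(1),\qquad |\log T^*|\le\frac{2\log2}{c(1)}.$$

*Proof.* The entropy $H(T)$ of the tempered distribution satisfies $dH/d\log T=nc(T)$. Hence $\int c\,d\log T\le\log2$. On each side of $T=1$, within the stated distance, there is therefore a point with $c\le c(1)/2$. The maximum of $c$ between these two points is attained in the interior. ∎

In every divergent case above, the heat curve thus has a peak of height at least of order $n$ within $O(1/n)$ of unit temperature.

## 3 Materials and Methods

### 3.1 Maximum entropy fits

We write spike patterns as $\sigma\in\{\pm1\}^n$, and $P_n$ for their true law given the sampled types. The order-$k$ fit maximises the entropy $H$ among laws that agree with $P_n$ on $\mathbb E\prod_{i\in I}\sigma_i$ for all $|I|\le k$. The K-pairwise fit uses $k=2$ and also matches the law of $K$. Each fit is unique by strict concavity of entropy, and is therefore invariant under permutations of neurons of the same type.

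Let $K_a$ be the number of spikes of type $a$, and let $Y_a=2K_a/n_a-1$. We write $\widehat Q_n$ for the law of $Y$ under $Q_n$. Finally, put

$$\eta(y)=-\sum_\pm\frac{1\pm y}2\log\frac{1\pm y}2,\qquad h_w(y)=\sum_{a=1}^L w_a\eta(y_a).$$

Thus $h_w(y)$ is the entropy per neuron of a phase with type averages $y$.

### 3.2 Results from o-minimality and transcendence theory

*Definable* means definable, with real parameters, in the structure $\mathbb R_{\mathrm{an},\exp}$. This includes every set described by a first-order formula in polynomials and logarithms. The structure is o-minimal and has analytic cell decomposition [11]. We use three standard consequences [11, 12].

- **(O1)** A definable set is a finite union of analytic cells. In particular, an infinite definable subset of $\mathbb R$ contains an interval, and a finite union of definable sets with empty interior has empty interior.
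- **(O2)** If a definable subset of $\mathbb R^d\times\mathbb R^e$ has a projection to $\mathbb R^d$ with non-empty interior, it contains the graph of an analytic map on an open ball.
- **(O3)** The members of a definable family of finite sets have bounded cardinality.

We also use the following case of Ax's theorem [13, Theorem 3]. All transcendence degrees are over $\mathbb R$.

- **(Ax)** Let $\ell_1,\dots,\ell_r$ be real analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Let $\varrho$ be the generic rank of their Jacobian. Then
$$\operatorname{trdeg}\mathbb R(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})\ge r+\varrho .$$

## 4 Discussion

Macke et al. [5] and Nonnenmacher et al. [1] identified the two-peak limit of the flat pairwise model. Schwab et al. [6] and Aitchison et al. [7] explained how latent variables broaden the distribution of log-probabilities. Our Section S1 is a routine form of that idea, combined with the method of types, and we do not claim it as new.

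A second line of work asks why inferred models lie near transitions [14]. Di Carlo et al. [8] and Carcamo and Lynn [9] found that mean-field fits to neural data develop coexisting phases. For $L=1$, our $v_1$ is the limiting well position in [9]. The multi-species inverse problem with coexisting phases was studied in [15]. Numerical studies have shown that fitted specific heats are sensitive to the correlation matrix [16] and to the order of the fit [17]. Theorem 1 adds an exact condition for when the coexisting phases generically differ in entropy.

Applying Ax's theorem along an analytic family of critical points is an idea of Wang [18], who used it to show that homoscedastic Gaussian mixtures have finitely many modes. It was extended in [19, 20]. In those arguments the count of transcendence degrees gives an immediate contradiction. In our problem the analytic families do exist and the count is tight. Tightness shows that stationarity accounts for all linear relations between the logarithms involved. Positivity of the Fisher information then excludes any additional relation between entropies.

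The results have several limits. They concern exact fits and a fixed number of types, and they give no explicit population size at which the asymptotic behaviour sets in. We do not show that the peak near $T=1$ is the highest one. We also do not classify K-pairwise fits with singular covariance or with few limiting spike-count values.

Within this setting, linear divergence in a pairwise fit has a concrete meaning for generic proportions. It occurs exactly when the measured rates and correlations cannot be reproduced by letting each cell type switch between two complementary firing probabilities.

---

# Supporting Information

## S1 Specific heat in terms of type averages

Let $Q_n$ be any law that is invariant under permutations within types. Then

$$-\log Q_n(\sigma)=\sum_a\log\binom{n_a}{K_a}-\log\widehat Q_n(Y),\qquad 0\le n_a\eta(Y_a)-\log\binom{n_a}{K_a}\le\log(n+1). \tag{2}$$

The vector $Y$ takes at most $(n+1)^L$ values. The probability that $-\log\widehat Q_n(Y)$ exceeds $L\log(n+1)+t$ is therefore at most $e^{-t}$. It follows that

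$$\Big\|-\log Q_n(\sigma)-\sum_an_a\eta(Y_a)\Big\|_{L^2(Q_n)}=O(\log n). \tag{3}$$

In particular, $c_n(1)=O(n)$. If $\widehat Q_n$ converges weakly to $\pi$ along a subsequence, then along that subsequence

$$H(Q_n)/n\to\mathbb E_\pi h_w,\qquad c_n(1)/n\to\operatorname{Var}_\pi h_w. \tag{4}$$

By compactness, the specific heat diverges linearly if $h_w$ is non-constant under every subsequential limit $\pi$.

For $Q_n=P_n$, the limit is the law of $s$. The equation $\operatorname{Var}h_w(s)=0$ defines a linear subspace of vectors $w$, which is proper unless every $|s_a|$ is constant. This proves the statement about the true distribution in Section 2.1.

**Lemma S1.** *For the order-$k$ fit, every subsequential limit $\pi$ of $\widehat Q_n$ belongs to $\mathcal F_k$ and maximises $\mathbb E_\pi h_w$ over $\mathcal F_k$.*

*Proof.* A monomial of degree $j\le k$ in $Y$ is an average of products of $j$ spins. Only a fraction $O(1/n)$ of these products have a repeated index, so $\pi\in\mathcal F_k$.

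Given $\pi'\in\mathcal F_k$, draw $y$ from $\pi'$ and then draw independent spins with means $y_a$. The resulting law satisfies all constraints of the fit. Its entropy is at least its conditional entropy given $y$, so

$$H(Q_n)\ge\sum_an_a\,\mathbb E_{\pi'}\eta(y_a). \tag{5}$$

Divide by $n$ and use (4). ∎

## S2 Sign laws give bounded specific heat

We prove Theorem 1(a). A sign law in $\mathcal F_k$ has $|y_a|=v_a\in(0,1)$, so (5) gives

$$H(Q_n)\ge\sum_an_a\eta(v_a). \tag{6}$$

The function

$$\phi(x)=\eta(\sqrt x)=\log2-\sum_{j\ge1}\frac{x^j}{2j(2j-1)}$$

satisfies $\phi'<0$ and $\phi''\le-1/6$. Its distance below the tangent at $v_a^2$ therefore obeys

$$\psi_a(y):=\eta(v_a)+\phi'(v_a^2)(y^2-v_a^2)-\eta(y)\ \ge\ \frac{(y^2-v_a^2)^2}{12}\ \ge\ \frac{v_a^2}{12}(|y|-v_a)^2. \tag{7}$$

Under the fit, $\mathbb EY_a^2=v_a^2+(1-v_a^2)/n_a\ge v_a^2$. Hence

$$\mathbb E\eta(Y_a)\le\eta(v_a)-\mathbb E\psi_a(Y_a). \tag{8}$$

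Define

$$W(\sigma)=\exp\Big(-\sum_an_a\big[\eta(Y_a)+\tfrac12\psi_a(Y_a)\big]\Big).$$

We claim that $\sum_\sigma W(\sigma)=O(1)$. The sum factorises over types, with factors

$$\sum_{K_a=0}^{n_a}\binom{n_a}{K_a}e^{-n_a\eta(Y_a)}\,e^{-n_a\psi_a(Y_a)/2}.$$

By (2) and (7), the terms with $|Y_a|>(1+v_a)/2$ are exponentially small. For the other terms, Stirling's formula gives $\binom{n_a}{K_a}e^{-n_a\eta(Y_a)}=O(n^{-1/2})$. By (7), the last exponential sums to $O(n^{1/2})$ over a grid of spacing $2/n_a$. This proves the claim.

Gibbs' inequality and (8) now give

$$H(Q_n)\le-\mathbb E\log W+\log\sum_\sigma W\le\sum_an_a\big[\eta(v_a)-\tfrac12\mathbb E\psi_a(Y_a)\big]+O(1).$$

Comparing with (6) and using (7), we obtain $\mathbb E(|Y_a|-v_a)^2=O(1/n)$. Since $v_a<1$, there is a constant $C_a$ such that $|\eta(y)-\eta(v_a)|\le C_a\big||y|-v_a\big|$ on $[-1,1]$. Thus $\operatorname{Var}\sum_an_a\eta(Y_a)=O(n)$, and (3) yields $c_n(1)=O(1)$. ∎

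## S3 Linear relations between entropies

Let $U\subset\mathbb R^d$ be an open ball with coordinates $t=(t_1,\dots,t_d)$. Let $\mathcal M$ be the fraction field of the real analytic functions on $U$. Given finitely many analytic functions $y_\beta:U\to(-1,1)$, put

$$\mathbb F=\mathbb R\big((y_\beta)_\beta\big),\qquad\mathbb K=\mathbb F(t)\subset\mathcal M .$$

All derivations below are $\mathbb R$-linear.

Write $u_{\beta\pm}=(1\pm y_\beta)/2$. Among these functions choose $z_1,\dots,z_r$ whose logarithms $\ell_1,\dots,\ell_r$ form a basis, modulo constants, of the $\mathbb Q$-span of all the $\log u_{\beta\pm}$. With $\ell_0=1$,

$$\log u_{\beta\pm}=\sum_{i=0}^rN_{\beta\pm,i}\,\ell_i, \tag{9}$$

where the coefficients are real for $i=0$ and rational for $i\ge1$. Consequently

$$\eta(y_\beta)=\sum_{i=0}^rA_{\beta i}\ell_i,\qquad\eta'(y_\beta)=\sum_{i=0}^rD_{\beta i}\ell_i,$$

where

$$A_{\beta i}=-\sum_\pm u_{\beta\pm}N_{\beta\pm,i}\in\mathbb F,\qquad D_{\beta i}=-\tfrac12(N_{\beta+,i}-N_{\beta-,i})\in\mathbb R .$$

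Clearing denominators in (9) and exponentiating gives a multiplicative identity in $\mathbb F$. Every derivation $\xi:\mathbb F\to\mathcal M$ therefore satisfies

$$\frac{\xi u_{\beta\pm}}{u_{\beta\pm}}=\sum_{i=1}^rN_{\beta\pm,i}\frac{\xi z_i}{z_i}.$$

Since $u_{\beta+}+u_{\beta-}=1$, we obtain

$$\sum_{i=1}^rA_{\beta i}\frac{\xi z_i}{z_i}=0,\qquad\sum_{i=1}^rD_{\beta i}\frac{\xi z_i}{z_i}=-\frac{\xi y_\beta}{1-y_\beta^2},\qquad\xi A_{\beta i}=D_{\beta i}\,\xi y_\beta. \tag{10}$$

**Lemma S2.** *Let $g_\beta\in\mathbb K$ be positive analytic functions on $U$. Let $\Xi$ be a $\mathbb K$-vector space of derivations $\mathbb F\to\mathbb K$ with $\dim\Xi\ge\operatorname{trdeg}\mathbb K-d$. Suppose that for each $\xi\in\Xi$ there are $f_\beta\in\mathbb K$ such that*

$$\sum_\beta g_\beta\,\eta'(y_\beta)\,\xi y_\beta+\sum_\beta f_\beta\,\eta(y_\beta)\ \in\ \mathbb K. \tag{11}$$

*Then:*

*(i) $\dim\Xi=\operatorname{trdeg}\mathbb K-d$.*

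*(ii) If $e_\beta\in\mathbb K$ and $\sum_\beta e_\beta\eta(y_\beta)\in\mathbb K$, then $\sum_\beta e_\beta A_{\beta i}=0$ for $i=1,\dots,r$.*

*Proof.* Consider the $\mathbb K$-vector space of relations

$$\mathcal R=\Big\{b\in\mathbb K^r:\ \sum_{i=1}^rb_i\ell_i\in\mathbb K\Big\}.$$

*Step 1: there are few relations.* Let $\varrho$ be the generic rank of the Jacobian of $(\ell_1,\dots,\ell_r)$. By (Ax), $\operatorname{trdeg}\mathbb R(z,\ell)\ge r+\varrho$.

The $\mathcal M$-linear combinations of the $\partial/\partial t_j$ that annihilate every $\ell_i$ form a space of dimension $d-\varrho$. They annihilate $\mathbb R(z,\ell)$ and are determined by their values on $t$. Adjoining $t$ therefore raises the transcendence degree by at least $d-\varrho$, and so $\operatorname{trdeg}\mathbb K(\ell)\ge r+d$.

Eliminating logarithms with the relations gives $\operatorname{trdeg}\mathbb K(\ell)\le\operatorname{trdeg}\mathbb K+r-\dim\mathcal R$. Hence

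$$\dim\mathcal R\le\operatorname{trdeg}\mathbb K-d\le\dim\Xi. \tag{12}$$

*Step 2: condition (11) supplies all of them.* Choose the $f_\beta$ on a basis of $\Xi$ and extend them linearly. By (11),

$$b_i(\xi)=\sum_\beta\big(g_\beta D_{\beta i}\,\xi y_\beta+f_\beta A_{\beta i}\big)$$

defines a linear map $\Xi\to\mathcal R$. By (10),

$$\sum_{i=1}^rb_i(\xi)\frac{\xi z_i}{z_i}=-\sum_\beta g_\beta\frac{(\xi y_\beta)^2}{1-y_\beta^2}. \tag{13}$$

The sum on the right is a weighted Fisher information. All functions in it are real and all weights are positive, so it vanishes only if every $\xi y_\beta=0$, that is, only if $\xi=0$. The map is therefore injective. By (12) it is bijective, and (i) follows.

*Step 3: no non-zero relation involves entropies alone.* In the situation of (ii), the vector with entries $\sum_\beta e_\beta A_{\beta i}$ belongs to $\mathcal R$. It thus equals $b(\xi)$ for some $\xi\in\Xi$. By the first identity in (10), the left side of (13) is zero. Hence $\xi=0$ and $b(\xi)=0$. ∎

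## S4 Without a sign law, divergence is generic

### S4.1 The exceptional set

We prove Theorem 1(b). It is convenient to allow all $w\in(0,\infty)^L$. Let

$$S(w)=\max_{\pi\in\mathcal F_k}\mathbb E_\pi h_w .$$

Let $\widetilde{\mathcal E}$ be the cone of those $w$ for which some $\pi\in\mathcal F_k$ is carried by $\{h_w=S(w)\}$, and put $\mathcal E=\widetilde{\mathcal E}\cap\Delta$. These sets are relatively closed, since $\mathcal F_k$ is compact and $S$ is continuous. By (4) and Lemma S1, the specific heat diverges linearly for $w\in\Delta\setminus\mathcal E$.

Let $\Phi(y)$ be the vector of all monomials of degree at most $k$, including $1$. By Carathéodory's theorem, $S(w)$ is attained by a law with a bounded number of atoms, so $S$ is definable. By the same theorem, $w\in\widetilde{\mathcal E}$ exactly when there are weights $p_1,\dots,p_J>0$ and points $y_1,\dots,y_J\in[-1,1]^L$ such that

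$$\sum_jp_j\Phi(y_j)=\mathbb E\Phi(s),\qquad h_w(y_j)=S(w)\ \text{ for all } j,\qquad\Phi(y_1),\dots,\Phi(y_J)\text{ are linearly independent}. \tag{14}$$

Here $J$ is at most the length of $\Phi$, so $\widetilde{\mathcal E}$ is definable. By (O1), it remains to prove that **if $\widetilde{\mathcal E}$ has an interior point, then $\mathcal F_k$ contains a sign law.**

### S4.2 An open set of exceptions forces a sign law

Sort the solutions of (14) by the value of $J$ and by whether each coordinate $y_{ja}$ equals $1$, equals $-1$, or lies in $(-1,1)$. There are finitely many such patterns. By (O1) and (O2), there is an open ball $U$ on which (14) has an analytic solution $p_j(w),y_j(w)$ with a fixed pattern.

We use the notation of Section S3 with $t=w$ and $d=L$. The index $\beta=(j,a)$ runs over the coordinates that lie in $(-1,1)$. The other coordinates are constant and have zero entropy, and for them we set $A_{(j,a),i}=0$. By linear independence and Cramer's rule, each $p_j$ lies in $\mathbb F$. Put $\nu=\operatorname{trdeg}\mathbb F$.

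**Stationarity.** We claim that every derivation $\xi:\mathbb F\to\mathbb K$ satisfies

$$\sum_{\beta=(j,a)}w_a\big[p_j\,\eta'(y_{ja})\,\xi y_{ja}+\eta(y_{ja})\,\xi p_j\big]=0. \tag{15}$$

If $\nu=0$, then $\xi=0$ and there is nothing to prove. Otherwise, let $x=(x_m)$ list the functions $p_j$ and $y_\beta$, and choose from this list a transcendence basis $\tau=(\tau_1,\dots,\tau_\nu)$ of $\mathbb F$. The derivations $\xi_i$ with $\xi_i\tau_l=\delta_{il}$ form a $\mathbb K$-basis of all derivations $\mathbb F\to\mathbb K$. It suffices to prove (15) for these.

Each $x_m$ satisfies a minimal polynomial equation $G_m(\tau,x_m)=0$, and $\partial_xG_m(\tau,x_m)\ne0$ in $\mathbb F$. Pick $w^0\in U$ at which none of these derivatives vanishes. The implicit function theorem gives an analytic map $X(\theta)$, defined on a ball around $\tau(w^0)$ in $\mathbb R^\nu$, with

$$G_m(\theta,X_m(\theta))=0,\qquad x(w)=X(\tau(w))\ \text{ near } w^0 .$$

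Implicit differentiation gives $(\partial X_m/\partial\theta_i)(\tau)=\xi_ix_m$.

Any real polynomial $\Pi$ with $\Pi(x)=0$ also satisfies $\Pi(X)=0$. To see this, note that $\Pi(X)$ is algebraic over $\mathbb R(\theta)$. If it were non-zero, it would satisfy an equation over $\mathbb R[\theta]$ with a non-zero constant term $a_0(\theta)$. Substituting $\theta=\tau(w)$ would give $a_0(\tau)=0$, contrary to algebraic independence.

In particular, $X(\theta)$ satisfies the moment equations in (14), which do not involve $w$. After shrinking the ball, its weights are positive and its non-constant coordinates lie in $(-1,1)$. It therefore describes a law $\pi_\theta\in\mathcal F_k$.

For each fixed $w$ near $w^0$, the function $\theta\mapsto\mathbb E_{\pi_\theta}h_w$ attains the maximal value $S(w)$ at $\theta=\tau(w)$. Its partial derivatives vanish there. This is (15) for $\xi_i$ near $w^0$, and the identity extends to $U$ by analyticity.

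**Conclusion.** Apply Lemma S2 to the space $\Xi$ of all derivations $\mathbb F\to\mathbb K$, with $g_{(j,a)}=w_ap_j$ and $f_{(j,a)}=w_a\,\xi p_j$. Its dimension is $\nu\ge\operatorname{trdeg}\mathbb K-L$, as required.

Part (i) gives $\operatorname{trdeg}\mathbb F(w)=\nu+L$. Hence $w_1,\dots,w_L$ are algebraically independent over $\mathbb F$.

By (14), $h_w(y_j)-h_w(y_1)=0$. Part (ii) therefore gives

$$\sum_aw_a\big(A_{(j,a),i}-A_{(1,a),i}\big)=0$$

for $i=1,\dots,r$. Subtracting these equations, multiplied by $\ell_i$, from $h_w(y_j)-h_w(y_1)=0$ gives the same equation for $i=0$.

The brackets belong to $\mathbb F$, so independence of the $w_a$ forces each of them to vanish. Thus $\eta(y_{ja})=\eta(y_{1a})$, and so $|y_{ja}|=|y_{1a}|$, for all $j$ and $a$. For any $w\in U$, the law $\sum_jp_j\delta_{y_j}$ is a sign law in $\mathcal F_k$. ∎

### S4.3 Exceptional proportions can occur

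Let $s=(m+uZ,\,m-uZ)$, where $Z$ is a fair random sign, $m\ne0$ and $0<u<1-|m|$. The two coordinates are affinely related but not proportional. By Section 2.3, the pairwise fit is in case (b).

Every law in $\mathcal F_2$ is that of $(m+uZ',\,m-uZ')$ for some $Z'$ with $\mathbb EZ'^2=1$. At $w=(1/2,1/2)$,

$$h_w=\tfrac12\big[\eta(m+uZ')+\eta(m-uZ')\big].$$

All derivatives of $\eta$ of positive even order are negative, so the Taylor series shows that this is a strictly concave function of $Z'^2$. By Jensen's inequality, every maximiser has $Z'^2=1$ and hence constant $h_w$. Lemma S1 and (4) give $c_n(1)=o(n)$.

## S5 Divergence in the K-pairwise model

We prove Theorem 3. Put $w^n=(n_a/n)_a$, so that $w^n\cdot Y=2K/n-1$.

Since $P_n$ has full support, so does the fit, and $\log Q_n$ lies in the span of the constrained functions. Averaging over permutations within types gives

$$\log Q_n(\sigma)=-n\,q_n(Y)+V_n(K), \tag{16}$$

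where $q_n$ is a polynomial of degree at most two. By absorbing $q_n((w^n\cdot Y)\mathbf 1)$ into the second term, we may assume that $q_n$ vanishes on the line $\mathbb R\mathbf 1$.

For an attainable value $y$ of $Y$, let $\Lambda_n(y)$ be the set of attainable values with the same $K$. For $y\in[-1,1]^L$, let

$$\Lambda(y)=\{y'\in[-1,1]^L:w\cdot y'=w\cdot y\}.$$

We use the following approximation property.

**(A)** If attainable points $y^n$ converge to $y$, then each $y'\in\Lambda(y)$ is a limit of points of $\Lambda_n(y^n)$.

To see this, round the counts $n_a(1+y'_a)/2$ to integers. Then add or remove $o(n)$ spikes to correct the total.

### S5.1 The fitted parameters stay bounded

By (16) and moment matching, $-\mathbb E_{P_n}\log Q_n=H(Q_n)\le n\log2$. Every pattern with the same $K$ as $\sigma$ has probability at most one, so (16) also gives

$$-\log Q_n(\sigma)\ge n\Big[q_n(Y)-\min_{\Lambda_n(Y)}q_n\Big].$$

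Hence

$$\mathbb E_{P_n}\Big[q_n(Y)-\min_{\Lambda_n(Y)}q_n\Big]\le\log2. \tag{17}$$

Suppose that the coefficient norm $\|q_n\|$ tends to infinity along a subsequence. Pass to a further subsequence on which $q_n/\|q_n\|\to q\ne0$. Couple the laws $P_n$ so that $Y\to s$ almost surely. Dividing (17) by $\|q_n\|$ and using (A) and Fatou's lemma, we find that $s$ almost surely minimises $q$ on $\Lambda(s)$.

Because $s$ lies in the open cube, the directional derivative $\partial_\zeta q$ vanishes at $s$ almost surely, for every $\zeta\perp w$. This derivative is an affine function. Since $\operatorname{Cov}(s)$ is non-singular, it vanishes identically. Thus $q$ is constant on each hyperplane $w\cdot y=\text{const}$. It also vanishes on $\mathbb R\mathbf 1$, so $q=0$, a contradiction.

### S5.2 Limiting phases are stationary at fixed spike count

Let $\pi$ be a subsequential limit of $\widehat Q_n$. By Section S5.1 we may assume that $q_n\to q$. Since the fit matches the law of $K$, the law of $w\cdot y$ under $\pi$ is that of $w\cdot s$.

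Let $y\in\operatorname{supp}\pi$. Every neighbourhood of $y$ eventually has mass bounded below, and contains only polynomially many attainable points. There are therefore attainable $y^n\to y$ with $n^{-1}\log\widehat Q_n(y^n)\to0$. Given $y'\in\Lambda(y)$, choose $y'^n\to y'$ by (A). Equations (2) and (16) give

$$0\ge\frac1n\log\widehat Q_n(y'^n)=(h_w-q)(y')-(h_w-q)(y)+o(1).$$

So $y$ maximises $h_w-q$ on $\Lambda(y)$.

We have $|w\cdot y|<1$ for $\pi$-almost every $y$, and such a maximiser lies in the open cube. Indeed, if a coordinate were $\pm1$, a step of size $\delta$ towards $(w\cdot y)\mathbf 1$ would increase $h_w$ by order $\delta\log(1/\delta)$ and change $q$ by only $O(\delta)$. Therefore

$$\nabla(h_w-q)(y)\in\mathbb Rw\qquad\text{for }\pi\text{-almost every }y. \tag{18}$$

### S5.3 Only boundedly many spike counts share one entropy

For $w\in\Delta$, a polynomial $q$ of degree at most two, and $\gamma\in\mathbb R$, define

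$$\mathcal Z=\{y\in(-1,1)^L:\ h_w(y)=\gamma,\ \ \nabla(h_w-q)(y)\in\mathbb Rw\}.$$

We claim that the set $w\cdot\mathcal Z$ is finite. If not, (O1) and (O2) give an analytic arc $y(t)\in\mathcal Z$ with $w\cdot y(t)=t$. We use the notation of Section S3 with $d=1$ and $\beta=a$. Here $\mathbb K=\mathbb F$.

Let $\Xi$ be the space of derivations of $\mathbb K$ that annihilate $t$. It has dimension $\operatorname{trdeg}\mathbb K-1$. Each $\xi\in\Xi$ satisfies $w\cdot\xi y=0$, so

$$\sum_aw_a\eta'(y_a)\,\xi y_a=\nabla q(y)\cdot\xi y\in\mathbb K .$$

Lemma S2 therefore applies with $g_a=w_a$ and $f_a=0$. Since $h_w(y)=\gamma$, part (ii) gives $\sum_aw_aA_{ai}=0$ for $i=1,\dots,r$.

Differentiate this identity in $t$, multiply by $z_i'/z_i$, and sum over $i$. By (10), the result is

$$\sum_aw_a\frac{y_a'(t)^2}{1-y_a(t)^2}=0 .$$

The arc is then constant, which contradicts $w\cdot y(t)=t$. This proves the claim.

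The sets $w\cdot\mathcal Z$ form a definable family with parameters $(w,q,\gamma)$. By (O3), their cardinalities are bounded by a number $B(L)$.

Suppose finally that $h_w$ is constant under a subsequential limit $\pi$. By (18), $\pi$ is carried by one of the sets $\mathcal Z$. Then $w\cdot s$ is concentrated on at most $B(L)$ values, contrary to the hypothesis of Theorem 3. So $h_w$ is non-constant under every subsequential limit, and (4) gives linear divergence. ∎
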